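\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,mathrsfs,xspace}

\newcommand{\DLR}{\ensuremath{\mathcal{DLR}}\xspace}
\newcommand{\DLRp}{\ensuremath{\mathcal{DLR}^{+}}\xspace}
\newcommand{\DLRpm}{\ensuremath{\mathcal{DLR}^{\pm}}\xspace}
\newcommand{\ALCQI}{\ensuremath{\mathcal{ALCQI}}\xspace}
\newcommand{\KB}{\ensuremath{\mathcal{KB}}\xspace}
\newcommand{\ExpTime}{\textsc{ExpTime}\xspace}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RN}{{R\!N}}
\newcommand{\CN}{{C\!N}}
\newcommand{\code}[1]{\lceil #1\rceil}
\newcommand{\tup}{\operatorname{tup}}

\title{A Short Proof of the ExpTime-Completeness\\ of the Description Logic \DLRpm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that reasoning in the $n$-ary description logic \DLRpm of Artale, Franconi, Pe\~naloza and Sportelli is \ExpTime-complete. We use their mapping to \ALCQI, with three small corrections, and prove that a knowledge base and its image are equisatisfiable. Counterexamples show that each correction is needed. In place of forest models, the proof takes the product of a model with the integers and uses the fact that two points determine a line. A single induction over \DLRpm expressions then serves both directions. The same argument shows that the multitree condition on projections suffices for decidability, without the restriction that \DLRpm places on cardinalities.
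\end{abstract}

\section{Introduction}

We study the description logic \DLRpm~\cite{AFPS}, which adds attribute-labelled tuples, projections with cardinalities, and objectification to the $n$-ary logic \DLR~\cite{CDL}. Its axioms can state keys and functional dependencies, provided that the projections involved form a multitree. The main result of~\cite{AFPS} is that reasoning in \DLRpm is \ExpTime-complete. It rests on a mapping from \DLRpm knowledge bases to equisatisfiable \ALCQI knowledge bases.

The mapping \emph{reifies} relations: a tuple becomes an object with functional roles leading to its components. The difficulty is that an \ALCQI model may reify a tuple twice. For example, two objects of the reified relation
\[
\mathtt{DrivesCar}(\mathtt{driver},\mathtt{car})
\]
may have the same driver $p$ and the same car $c$. Then \ALCQI counts two objects where the relation has one tuple. The proof in~\cite{AFPS} excludes duplicates by assuming a forest model, and its predecessor without ABoxes~\cite{AF} assumes a tree model. Such models come from an unravelling that preserves degrees; this is carried out in~\cite{IK} for a logic without TBoxes, ABoxes or projections. Both~\cite{AF} and~\cite{AFPS} then go through the constructors four times, once for each inclusion in each direction of the theorem.

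Our proof simplifies both steps.
\begin{itemize}
\item \emph{One formula removes all duplicates.} In the example, give each reifying object $d$ its own number $h(d)$, and take one copy of the domain for each integer $k$. Let $(d,k)$ have driver $(p,k)$ and car $(c,k+h(d))$. Every element keeps its numbers of neighbours, but driver and car now determine $k$ and $h(d)$, hence the object. The same formula handles nested projections, and it preserves the ABox if we put $h=0$ there.
\item \emph{One induction serves both directions.} We state once what it means for an \ALCQI interpretation to represent a \DLRpm interpretation. All counting constructors then follow from one bijection.
\end{itemize}
The product is a derived graph of a voltage assignment in the sense of Gross~\cite{Gross}. Products with groups were used by Otto~\cite{Otto} to remove short cycles from Kripke structures. The idea of separating duplicate tuples by copying a model and exchanging edges between the copies appears in work of Calvanese, Lenzerini and Nardi~\cite{CLN}. What we add is an explicit choice of shifts that treats all projections and the ABox at once.

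The mapping is due to~\cite{AFPS}, which builds on~\cite{CDL} and takes its treatment of ABoxes from~\cite{HSTT}. Read literally, however, it sends some unsatisfiable knowledge bases to satisfiable ones. We therefore prove the theorem for the mapping with three corrections, marked (C1)--(C3) in Section~\ref{sec:mapping} and justified in Section~\ref{sec:corrections}. The logic and the complexity result are unchanged. Our proof also answers a question left open in~\cite{AFPS}: reasoning stays decidable under the multitree condition alone (Corollary~\ref{cor:card}).

\section{The Description Logic \DLRp}

We recall the definitions of~\cite{AFPS}. Fix finite sets of concept names $\CN$, relation names $\RN$, individuals $o$ and attributes $U$. Each relation name has a \emph{signature} $\tau(\RN)$, a set of at least two attributes. Concepts and relations are given by
\begin{align*}
C &\to \CN \mid \neg C \mid C_1\sqcap C_2 \mid \exists^{\geq q}[U]R \mid \circledcirc R \mid \odot\RN,\\
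R &\to \RN \mid R_1\setminus R_2 \mid R_1\sqcap R_2 \mid R_1\sqcup R_2 \mid \sigma_{U:C}R \mid \pi^{\lessgtr q}[\beta]R,
\end{align*}
where $q\geq1$, the symbol $\lessgtr$ stands for $\leq$ or $\geq$, and $\beta$ is a set of at least two attributes. The projection $\pi^{\lessgtr q}[\beta]R$ has signature $\beta$. Every other complex relation has the signature of its first relation argument. The typing conditions are $\tau(R_1)=\tau(R_2)$ for $\sqcap$ and $\sqcup$, $U\in\tau(R)$ for $\exists^{\geq q}[U]R$ and $\sigma_{U:C}R$, and $\beta\subsetneq\tau(R)$ for projections. An expression that violates its condition denotes the empty set.

A \emph{tuple} over $\Delta$ is a function $t$ from a set $\tau(t)$ of attributes to $\Delta$. We write $t[U]$ for its value at $U$, and $t[\beta]$ for its restriction to $\beta$. An \emph{interpretation} $\I$ has a nonempty domain $\Delta$, elements $o^\I\in\Delta$, sets $\CN^\I\subseteq\Delta$, and sets $\RN^\I$ of tuples with signature $\tau(\RN)$. It also has injective functions $\imath$ and $\ell_\RN$ from the set of all tuples over $\Delta$ to $\Delta$, called \emph{global} and \emph{local objectification}. The Boolean operators are the set operations, and
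\begin{align*}
(\circledcirc R)^\I &= \imath(R^\I), \qquad (\odot\RN)^\I=\ell_\RN(\RN^\I),\\
(\exists^{\geq q}[U]R)^\I &= \{d\in\Delta : |\{t\in R^\I : t[U]=d\}|\geq q\},\\
(\sigma_{U:C}R)^\I &= \{t\in R^\I : t[U]\in C^\I\},\\
(\pi^{\lessgtr q}[\beta]R)^\I &= \{u : 1\leq|\{t\in R^\I : t[\beta]=u\}|\lessgtr q\}.
\end{align*}

A \emph{knowledge base} (KB) is a pair $\KB=(\T,\A)$ of finite sets. The TBox $\T$ contains inclusions $C_1\sqsubseteq C_2$ and $R_1\sqsubseteq R_2$. The ABox $\A$ contains assertions $\CN(o)$, $o_1=o_2$, $o_1\neq o_2$ and $\RN(t)$, where $t$ is a tuple of individuals. Models are defined as usual, without the unique name assumption, and $t^\I$ is the tuple obtained by interpreting each individual of $t$. We assume $\tau(t)=\tau(\RN)$ in every assertion $\RN(t)$, since otherwise the assertion is always false. We omit the renaming axioms of~\cite{AFPS}, whose meaning is defined by substituting them away.

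\section{The \DLRpm Fragment}

The \emph{nodes} of a KB are the signatures of the relation names, the sets $\beta$ in the projections of $\T$, and all singletons $\{U\}$. A node is \emph{inner} if it is not a singleton. A node $\beta$ is a \emph{child} of a node $\alpha$, and $\alpha$ is a \emph{parent} of $\beta$, if $\beta\subsetneq\alpha$ and no node lies strictly between them. The edges from parents to children form the \emph{projection signature graph}. Since all singletons are nodes, an inner node is the union of its children. In particular, \emph{an inner node has at least two children}.

\begin{definition}[\cite{AFPS}]\label{def:pm}
A KB belongs to \DLRpm if
\begin{enumerate}
\item its projection signature graph is a \emph{multitree}, that is, the nodes reachable from any given node form a tree; and
\item whenever $\pi^{\lessgtr q}[\beta]R$ or $\exists^{\geq q}[U]R$ occurs in $\T$ with $q>1$, the node $\beta$, respectively $\{U\}$, is a child of $\tau(R)$.
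\end{enumerate}
\end{definition}

By \emph{reasoning} we mean KB satisfiability, satisfiability of a concept or relation with respect to a KB, and entailment of an axiom. The expressions in the question count as part of the KB in Definition~\ref{def:pm}.

\section{Mapping \DLRpm to \ALCQI}\label{sec:mapping}

Concepts of \ALCQI are built from concept names by Boolean operators and by the restrictions $\exists^{\geq q}Q.E$ and $\exists^{\geq q}Q^-.E$. These count the $Q$-successors and the $Q$-predecessors in $E$. As usual, $\exists$ means $\exists^{\geq1}$, $\exists^{\leq q}$ means $\neg\exists^{\geq q+1}$, and $\forall Q.E$ means $\neg\exists Q.\neg E$.

Fix a \DLRpm knowledge base $\KB=(\T,\A)$. For each $\RN$ and each node $\alpha\subseteq\tau(\RN)$ we use a concept name $A^\alpha_\RN$, written $A_\RN$ when $\alpha=\tau(\RN)$. For each node $\beta$ properly contained in some $\tau(\RN)$ we use a role $Q_\beta$. Local objectification uses a concept name $A^l_\RN$ and a role $Q_\RN$.

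For nodes $\beta\subseteq\alpha\subseteq\tau(\RN)$ there is a unique path $\alpha,\alpha_1,\dots,\alpha_m=\beta$ in the multitree. Let $P_{\alpha,\beta}=Q_{\alpha_1}\circ\dots\circ Q_{\alpha_m}$ be its role chain, read from left to right. Thus $P_{\alpha,\alpha}$ is the identity. We write $P_{\alpha,U}$ for $P_{\alpha,\{U\}}$. For a chain $P$, the concepts $\exists P.E$, $\forall P.E$ and $\exists P^-.E$ are defined by nesting the quantifier. By condition~2, the only further threshold needed on chains of several roles is~$2$. We define it recursively:
\begin{equation}\tag{C1}
\exists^{\geq2}(P\circ Q)^-.E \;=\; \exists^{\geq2}Q^-.(\exists P^-.E)\;\sqcup\;\exists Q^-.(\exists^{\geq2}P^-.E).
\end{equation}
If the roles are functional, the set of $(P\circ Q)$-predecessors of $x$ is the disjoint union, over the $Q$-predecessors $y$ of $x$, of the sets of $P$-predecessors of $y$. In that case, therefore, $\exists^{\geq q}P^-.E$ holds exactly at the elements with at least $q$ $P$-predecessors in $E$.

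\begin{figure}[t]
\[
\begin{array}{r@{\;=\;}l@{\qquad}r@{\;=\;}l}
\CN^\dag & \CN & \RN^\dag & A_\RN\\[2pt]
(\neg C)^\dag & \neg C^\dag & (R_1\setminus R_2)^\dag & R_1^\dag\sqcap\neg R_2^\dag\\[2pt]
(C_1\sqcap C_2)^\dag & C_1^\dag\sqcap C_2^\dag & (R_1\sqcap R_2)^\dag & R_1^\dag\sqcap R_2^\dag\\[2pt]
(\circledcirc R)^\dag & R^\dag & (R_1\sqcup R_2)^\dag & R_1^\dag\sqcup R_2^\dag\\[2pt]
(\odot\RN)^\dag & A^l_\RN & (\sigma_{U:C}R)^\dag & R^\dag\sqcap\forall P_{\alpha,U}.C^\dag\\[2pt]
(\exists^{\geq q}[U]R)^\dag & \exists^{\geq q}P_{\alpha,U}^-.R^\dag &
(\pi^{\lessgtr q}[\beta]R)^\dag & \exists P_{\alpha,\beta}^-.R^\dag\sqcap\exists^{\lessgtr q}P_{\alpha,\beta}^-.R^\dag
\end{array}
\]
\caption{The mapping of expressions, with $\alpha=\tau(R)$. A union, selection, projection or counting concept that violates its typing condition is mapped to $\bot$.}
\label{fig:map}
\end{figure}

Figure~\ref{fig:map} maps each expression $X$ of $\T$ to a concept $X^\dag$. The knowledge base $\gamma(\KB)$ contains $\T^\dag=\{X^\dag\sqsubseteq Y^\dag : X\sqsubseteq Y\in\T\}$ and the following axioms, for all indices for which the names exist:
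\begin{align}
& A^\alpha_\RN\sqsubseteq\neg A^{\alpha'}_{\RN'} \quad\text{for inner }\alpha\neq\alpha', \label{dsj}\\
& A^\alpha_\RN\sqsubseteq\exists Q_\beta.A^\beta_\RN,\quad \exists^{\geq2}Q_\beta.\top\sqsubseteq\bot \quad\text{for $\beta$ a child of $\alpha$}, \label{rel}\\
& \begin{aligned}
&A_\RN\sqsubseteq\exists Q_\RN.A^l_\RN, && \exists^{\geq2}Q_\RN.\top\sqsubseteq\bot,\\
&A^l_\RN\sqsubseteq\exists Q_\RN^-.A_\RN, && \exists^{\geq2}Q_\RN^-.\top\sqsubseteq\bot.
\end{aligned}\label{lobj}
\end{align}

We turn to the ABox. The set of \emph{ABox tuples} is
\begin{equation}\tag{C2}
\{\,t[\alpha] : \RN(t)\in\A,\ \alpha\subseteq\tau(\RN)\text{ an inner node}\,\}.
\end{equation}
Each ABox tuple $t$ receives a fresh individual $\xi(t)$, and we put $\xi(\langle U{:}o\rangle)=o$. The concept assertions, equalities and inequalities of $\A$ are copied to $\gamma(\KB)$. Each assertion $\RN(t)$ is replaced by
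\begin{equation}\label{abox}
A^\alpha_\RN(\xi(t[\alpha])),\qquad Q_\beta(\xi(t[\alpha]),\xi(t[\beta])),
\end{equation}
for all nodes $\alpha\subseteq\tau(\RN)$ and children $\beta$ of $\alpha$. Next, for each individual $o$ of \KB and each ABox tuple $t=\langle U_1{:}o_1,\dots,U_n{:}o_n\rangle$ with signature $\alpha$, we take fresh concept names $B_o$ and $B_t$ and add
\begin{equation}\label{uniq}
\begin{gathered}
B_o(o),\qquad B_t(o_1),\\
B_t\sqsubseteq\exists^{\leq1}P_{\alpha,U_1}^-.\bigl(\exists P_{\alpha,U_2}.B_{o_2}\sqcap\dots\sqcap\exists P_{\alpha,U_n}.B_{o_n}\bigr).
\end{gathered}
\end{equation}
Finally, tuples outside all relations need identifiers too. To leave room for them, we take fresh individuals $s$ and $s_\RN$ and add
\begin{equation}\tag{C3}
\neg A^\alpha_\RN(s),\qquad \neg A^l_\RN(s_\RN),
\end{equation}
for all $\RN$ and all inner $\alpha\subseteq\tau(\RN)$. This completes $\gamma(\KB)$.

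\section{Correctness of the Mapping}

\begin{theorem}\label{thm:main}
Let \KB be a \DLRpm knowledge base, and let $\gamma$ be the corrected mapping of Section~\ref{sec:mapping}. Then \KB has a model if and only if $\gamma(\KB)$ has one.
\end{theorem}

The proof uses two lemmas. The first compares the two semantics. Given a \DLRp interpretation $\I$, put $\code{t}=d$ if $t=\langle U{:}d\rangle$, and $\code{t}=\imath(t)$ otherwise. An \ALCQI interpretation $\J$ \emph{represents} $\I$ if the two have the same domain, agree on the concept names and individuals of \KB, and satisfy:
\begin{itemize}
\item[(a)] $A_\RN^\J=\imath(\RN^\I)$ and $(A^l_\RN)^\J=\ell_\RN(\RN^\I)$;
\item[(b)] each $Q_\beta^\J$ is functional, and it maps $\code{t[\alpha]}$ to $\code{t[\beta]}$ whenever $t\in\RN^\I$ and $\alpha\subseteq\tau(\RN)$ is a parent of $\beta$.
\end{itemize}

\begin{lemma}\label{lem:rep}
If $\J$ represents $\I$, then $(C^\dag)^\J=C^\I$ and $(R^\dag)^\J=\imath(R^\I)$ for all $C$ and $R$ occurring in $\T$. Hence $\I\models\T$ if and only if $\J\models\T^\dag$.
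\end{lemma}

\begin{proof}
Relation constructors only keep or restrict tuples of their arguments, so each $t\in R^\I$ is the restriction to the node $\tau(R)$ of a tuple in some $\RN^\I$. By~(b),
\begin{equation}\label{follow}
P_{\tau(R),\beta}^\J\text{ maps }\imath(t)\text{ to }\code{t[\beta]}\qquad\text{for all $t\in R^\I$ and all nodes $\beta\subseteq\tau(R)$.}
\end{equation}
We argue by induction on expressions. Those mapped to $\bot$ are empty on both sides. Names, Boolean operators and objectifications follow from~(a) and the injectivity of $\imath$. Selection follows from~\eqref{follow} with $\beta=\{U\}$.

For the counting constructors, \eqref{follow} and the induction hypothesis show that, for every element $d$, the function $\imath$ maps
\[
\{t\in R^\I : \code{t[\beta]}=d\}
\]
bijectively onto the set of $P_{\tau(R),\beta}$-predecessors of $d$ in $(R^\dag)^\J$. With $\beta=\{U\}$ this settles $\exists^{\geq q}[U]R$. For inner $\beta$, the displayed set is $\{t\in R^\I: t[\beta]=u\}$ if $d=\imath(u)$, and it is empty if $d$ is not in the range of $\imath$. This settles $\pi^{\lessgtr q}[\beta]R$. The last claim follows because $\imath$ is injective.\qed
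\end{proof}

The second lemma removes duplicates. In a model of $\gamma(\KB)$, let $D_\alpha$, for inner $\alpha$, be the union over $\RN$ of the extensions of the $A^\alpha_\RN$. These sets are disjoint by~\eqref{dsj}; let $D$ be their union. By~\eqref{rel}, each chain $P_{\alpha,\beta}$ is a function defined on all of $D_\alpha$, with values in $D_\beta$ if $\beta$ is inner. So each $x\in D_\alpha$ determines a tuple
\[
\tup(x)=\langle U:P_{\alpha,U}(x)\rangle_{U\in\alpha}.
\]
Paths are unique, so $P_{\alpha,U}=P_{\alpha,\beta}\circ P_{\beta,U}$ for $U\in\beta\subseteq\alpha$. Therefore
\begin{equation}\label{restrict}
\tup(P_{\alpha,\beta}(x))=\tup(x)[\beta]\qquad\text{for $x\in D_\alpha$ and inner $\beta\subseteq\alpha$.}
\end{equation}

\begin{lemma}\label{lem:lines}
If $\gamma(\KB)$ is satisfiable, it has a countable model in which $\tup$ is injective on $D$, and in which $D$ and each $A^l_\RN$ have infinite complements.
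\end{lemma}

\begin{proof}
By the L\"owenheim--Skolem theorem, $\gamma(\KB)$ has a model $\M$ with a finite or countable domain $\Delta$. Call an element \emph{named} if it is $\xi(t)^\M$ for an ABox tuple $t$. Its tuple is then $t^\M$ by~\eqref{abox}, and by~\eqref{uniq} no other element has this tuple.

Choose $h\colon\Delta\to\mathbb{N}$ that is zero on the named elements and takes distinct positive values on the others. Give the role names $Q$ distinct integers $n_Q$. Define $\J$ on $\Delta\times\mathbb{Z}$ by $a^\J=(a^\M,0)$ for individuals, $A^\J=A^\M\times\mathbb{Z}$ for concept names, and
\[
Q^\J=\bigl\{\bigl((d,k),\,(e,\,k+n_Q\,h(d))\bigr) : (d,e)\in Q^\M,\ k\in\mathbb{Z}\bigr\}.
\]
For each $k$, an edge $(d,e)\in Q^\M$ has exactly one copy leaving $(d,k)$ and exactly one copy entering $(e,k)$. So successors and predecessors are counted as in $\M$, and $E^\J=E^\M\times\mathbb{Z}$ for every \ALCQI concept $E$. Thus $\J$ satisfies the inclusions and concept assertions of $\gamma(\KB)$, and clearly its equalities and inequalities. It satisfies the role assertions because they start at named elements, where $h=0$. Hence $\J$ is a model. By (C3), the copies of $s^\M$ and $s_\RN^\M$ make the required complements infinite.

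Suppose that $x=(d,k)$ and $x'=(d',k')$ have the same tuple in $\J$, with signature $\alpha$. We prove $x=x'$ by induction on $|\alpha|$. For every child $\beta$ of $\alpha$ we have $Q_\beta^\J(x)=Q_\beta^\J(x')$. For a singleton $\beta$ this holds by the definition of $\tup$, and for inner $\beta$ by~\eqref{restrict} and induction. Since $\alpha$ has at least two children, comparing second coordinates gives
\[
k+n\,h(d)=k'+n\,h(d')
\]
for two different integers $n$. So $k=k'$ and $h(d)=h(d')$. If $h(d)>0$, then $d=d'$ by the choice of $h$. If $h(d)=0$, then $d$ is named. Dropping second coordinates shows that $d$ and $d'$ have the same tuple in $\M$, so again $d=d'$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
($\Rightarrow$) Let $\I\models\KB$. Keep its domain, concept names and individuals, and define $\J$ by
\begin{align*}
(A^\alpha_\RN)^\J&=\{\code{t[\alpha]}:t\in\RN^\I\}, &
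Q_\beta^\J&=\{(\imath(t),\code{t[\beta]}):\tau(t)\text{ a parent of }\beta\},\\
(A^l_\RN)^\J&=\ell_\RN(\RN^\I), &
Q_\RN^\J&=\{(\imath(t),\ell_\RN(t)):t\in\RN^\I\}.
\end{align*}
Put $\xi(t)^\J=\imath(t^\I)$ for ABox tuples $t$. In the notation of~\eqref{uniq}, put $B_o^\J=\{o^\I\}$ and $B_t^\J=\{o_1^\I\}$. Put $s^\J=\imath(z)$ and $s_\RN^\J=\ell_\RN(z)$, where $z$ is a tuple with fewer than two attributes.\footnote{Any tuple whose signature is not an inner node will do. With three or more attributes there is even one of arity at least two, since $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$ cannot all be nodes of a multitree.} As $\imath$ and the $\ell_\RN$ are injective, $\J$ satisfies \eqref{dsj}--\eqref{abox} and (C3), and it represents $\I$. By Lemma~\ref{lem:rep}, $\J\models\T^\dag$.

It remains to check the inclusion in~\eqref{uniq}. An element counted there at $o_1^\I$ has a $Q_\beta$-successor for every child $\beta$ of $\alpha$. So it is $\imath(u)$, where $\tau(u)$ is a parent of all these children. Then $\tau(u)\supseteq\alpha$, and equality holds because no node lies strictly between a parent and its child. Following the chains gives $u[U_i]=o_i^\I$ for all $i$. Hence only $\imath(t^\I)$ can be counted.

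\smallskip\noindent
($\Leftarrow$) Take a model $\J$ as in Lemma~\ref{lem:lines}. Keep its domain, concept names and individuals, and define $\I$ by $\RN^\I=\tup(A_\RN^\J)$ and
\[
\imath(\tup(x))=x\quad(x\in D),\qquad
\ell_\RN(\tup(x))=Q_\RN^\J(x)\quad(x\in A_\RN^\J).
\]
These partial functions are well defined because $\tup$ is injective. The first is a bijection onto $D$. The second is a bijection onto $(A^l_\RN)^\J$ by~\eqref{lobj}. There are countably many tuples and the ranges have infinite complements, so we can extend each function to an injection on all tuples.

Condition~(a) holds by construction. For $t=\tup(x)$ with $x\in A_\RN^\J$, the definition of $\tup$ and~\eqref{restrict} give $\code{t[\alpha]}=P_{\tau(\RN),\alpha}^\J(x)$ for every node $\alpha\subseteq\tau(\RN)$. Together with~\eqref{rel}, this gives~(b). So $\J$ represents $\I$, and $\I\models\T$ by Lemma~\ref{lem:rep}. If $\RN(t)\in\A$, then $t^\I=\tup(\xi(t)^\J)\in\RN^\I$ by~\eqref{abox}. The other assertions of $\A$ belong to $\gamma(\KB)$. Hence $\I\models\KB$.\qed
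\end{proof}

For the complexity we use two standard results. Satisfiability of \ALCQI knowledge bases, with general inclusions and an ABox, is in \ExpTime, even with numbers in binary~\cite[Sect.~4.5]{Tobies}.\footnote{Equalities, inequalities and the absence of unique names do not affect this bound, since one can try the exponentially many ways of identifying individuals.} Satisfiability of $\mathcal{ALC}$ concepts with respect to general TBoxes is \ExpTime-hard~\cite{Schild}.

\begin{corollary}\label{cor:exp}
KB satisfiability, concept and relation satisfiability, and entailment in \DLRpm are \ExpTime-complete, with numbers in unary or binary.
\end{corollary}

\begin{proof}
The knowledge base $\gamma(\KB)$ has polynomially many axioms and distinct subconcepts. If we abbreviate each subconcept by a fresh name, we can write it down in polynomial time. By Theorem~\ref{thm:main}, KB satisfiability is in \ExpTime.

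The other problems reduce to KB satisfiability or its complement. Let $B$, $S$ and $a$ be fresh. To test a concept $C$, add $B\sqsubseteq C$ and $B(a)$. To test a relation $R$, test $\circledcirc R$. An inclusion is entailed if and only if $C_1\sqcap\neg C_2$, respectively $R_1\setminus R_2$, is unsatisfiable. An assertion is entailed if and only if adding its negation makes the KB unsatisfiable. Here $\CN(o)$ is negated by $B(o)$ and $B\sqsubseteq\neg\CN$, while $\RN(t)$ is negated by $S(t)$ and $S\sqsubseteq S\setminus\RN$, with $\tau(S)=\tau(\RN)$.

For hardness, read each $\mathcal{ALC}$ role $r$ as a relation with signature $\{1,2\}$, and $\exists r.C$ as $\exists^{\geq1}[1]\sigma_{2:C}\,r$. Satisfiability is unchanged: disjoint copies of a countable $\mathcal{ALC}$ model form a countably infinite model, which admits objectification functions. So concept satisfiability is hard. It reduces to KB satisfiability as above, to non-entailment of $C\sqsubseteq\neg C$, and to satisfiability of $\sigma_{1:C}S$ with $\tau(S)=\{1,2\}$.\qed
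\end{proof}

\begin{corollary}\label{cor:card}
Reasoning is decidable for \DLRp knowledge bases that satisfy the multitree condition of Definition~\ref{def:pm}, whether or not they satisfy condition~2.
\end{corollary}

\begin{proof}
Condition~2 was used only to express $\exists^{\geq q}P^-.E$ in \ALCQI. For arbitrary $q$, replace (C1) by
\[
\exists^{\geq q}(P\circ Q)^-.E=\bigsqcup_{m_1+\dots+m_q=q}\bigl(\exists^{\geq m_1}Q^-.E_1\sqcap\dots\sqcap\exists^{\geq m_q}Q^-.E_q\bigr),
\]
where $m_j\geq0$ and $E_j=\exists^{\geq j}P^-.E$. To verify this, let $y$ range over the $Q$-predecessors of an element, and let $N(y)$ count the $P$-predecessors of $y$ in $E$. The sum $\sum_yN(y)$ is at least $q$ if and only if
\[
\sum_y\min(N(y),q)=\sum_{j=1}^q|\{y:N(y)\geq j\}|
\]
is at least $q$, and this is what the disjunction says. The proof of Theorem~\ref{thm:main} and the reductions in Corollary~\ref{cor:exp} apply unchanged. The mapping is computable, though no longer polynomial.\qed
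\end{proof}

\section{Necessity of the Corrections}\label{sec:corrections}

Up to notation, $\gamma$ differs from the mapping printed in~\cite{AFPS} only in (C1)--(C3).\footnote{We also read the $\geq q$ in the abbreviation used there for projections as a misprint for $\lessgtr q$.} For each correction we give an unsatisfiable \DLRpm knowledge base whose image is satisfiable without it. In the first two examples, the model of the image is its own ABox: merge the individuals asserted to be equal, give each name just its asserted instances, put $A^l_R=A_R$, and let $Q_R$ be the identity on this set.

\begin{example}[C1]
In~\cite{AFPS}, $\exists^{\leq1}$ along a chain is defined by nesting $\exists^{\leq1}$. Let $\tau(R)=\{1,2,3,4\}$, let a second relation name have signature $\{1,2,3\}$, and take
\[
\pi^{\geq1}[1,2]R\sqsubseteq\pi^{\leq1}[1,2]R,\qquad R(a,b,c,d),\quad R(a,b,c,e),\quad d\neq e.
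\]
The ABox violates the key. But $\xi(\langle1{:}a,2{:}b\rangle)$ has only one $Q_{\{1,2\}}$-predecessor, and $a$ has only one $Q_{\{1\}}$-predecessor. So the nested restrictions in the key and in~\eqref{uniq} hold.\qed
\end{example}

\begin{example}[C2]
In~\cite{AFPS}, \eqref{uniq} is stated for the tuples occurring in $\A$. It must also cover their projections. Let $\tau(R)=\{1,2,3\}$ and take
\[
\pi^{\geq1}[2,3]R\sqsubseteq\pi^{\leq1}[2,3]R,\qquad R(c,a,b),\quad R(d,a',b),\quad a=a',\quad c\neq d.
\]
Again the key is violated. In the image, $\xi(\langle2{:}a,3{:}b\rangle)$ and $\xi(\langle2{:}a',3{:}b\rangle)$ stay distinct and have one predecessor each, so the translated key holds. So does~\eqref{uniq} for the two asserted triples, since $c$ and $d$ have one predecessor each.\qed
\end{example}

\begin{example}[C3]
Let $R$ be binary. The axiom $\top\sqsubseteq\circledcirc R$ is unsatisfiable, because the identifier of a tuple with another signature lies outside $\imath(R^\I)$. Without (C3), its image holds in the one-element interpretation in which all concept names and roles are full.\qed
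\end{example}

\section{Conclusions}

We have proved that the corrected mapping from \DLRpm to \ALCQI preserves satisfiability in both directions, and hence that reasoning in \DLRpm is \ExpTime-complete. The proof separates the two conditions that define the logic. The multitree condition makes reification commute with projection, in~\eqref{restrict}. The condition on cardinalities serves only to keep the mapping polynomial. Without it reasoning is still decidable, but we have not determined its exact complexity.

\end{document}
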